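# Passive control of DC grids: the voltage price of prosumers' welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the voltage range that a passive controller needs in order to compete with the optimal welfare of an islanded Direct Current (DC) grid. We take the linear grid model and the ports of Cucuzzella et al. and add a constant load unknown to the controller. Steady states are compared with the best one in a voltage band $\pm\delta$, without limits on load curtailment.

Firstly, we solve the problem exactly for every grid. A passive controller that matches the optimal welfare for all loads, with bounded voltages, must widen the band at prosumer $i$ by the length $\ell_i$ of the heat flow started at $i$. One centralized passive controller attains all these bounds. On a ring of $n$ identical prosumers and lines, $\ell_i\sim\sqrt{8/(\pi e)}\,\ln n$.

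Secondly, we allow a sharing error $A$ times the optimal one. On a family of radial grids with comparable prosumer weights, the necessary and sufficient widening is $\Theta(1+\ln n/\ln 2A)$. The lower bounds cover nonlinear and centralized controllers, whereas a non-passive controller needs no widening.

## I. Introduction

Prosumers in a DC grid can exchange current only if their voltages differ, and their appliances tolerate only small voltage deviations. The permitted voltage band is therefore a limited resource, and a controller should obtain as much sharing from it as possible.

Cucuzzella et al. [1] formulate this goal as a welfare problem, in which the cost of curtailing a load reflects its owner's motives. They interconnect the grid with a passive primal-dual controller and prove global convergence. Their controller contains the exact loads as parameters, and the band constraint is simulated but left out of the analysis. They also observe that the interconnection itself displaces the optimum [1, Remark 3]. We ask whether a better controller, still passive at the same ports, can make optimal use of the band when part of the load is unknown.

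In the literature, consensus-based and port-Hamiltonian schemes achieve exact sharing while regulating a weighted average of the voltages [2]–[4]. The recent nonlinear scheme [5] provides voltage containment under time-scale separation, but leaves the optimum when its leakage terms are active. Known performance limits concern the $\mathcal H_2$ norms of particular voltage controllers [6], and the cost of a passivity constraint has been studied for linear-quadratic regulation [7]. Our starting point is the known fact that passivity makes steady-state relations monotone [8], [9]. To our knowledge, no earlier work shows that the band required by *every* passive controller grows with the size of the grid.

The contributions are the following.

1. For every grid, we find the exact voltage range needed to match the band-constrained optimal welfare (Proposition 3). We evaluate it on the uniform ring, the topology simulated in [1] (Proposition 4).
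2. We construct radial grids on which, for comparable prosumer weights, any constant widening leaves the sharing error polynomially larger than optimal. Small load variations of zero sum suffice (Proposition 5).
3. We give globally stabilizing passive controllers that match these bounds, exactly in the first case and up to constants in the second (Propositions 1–3 and 6).

All performance statements concern steady states. Our controllers are centralized and do not enforce curtailment limits. Their purpose is to show that the lower bounds are tight.

Section II describes the grid and the controller class, and Section III states the objective. Section IV constructs the controllers. Section V proves the lower bounds and their tightness, and Section VI concludes.

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_M=(x^\top Mx)^{1/2}$. The symbols $\mathbb I$, $\mathbf 1$ and $\mathbf e_i$ denote the identity matrix, the vector of ones and the $i$-th unit vector. A tilde denotes the deviation from an equilibrium.

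## II. DC Smart Grid

Consider a connected grid of $n\ge2$ prosumers with incidence matrix $\mathcal B$. Its dynamics are those of [1], with an additional unknown constant load $w\in\mathbb R^n$:

$$
\begin{aligned}
L_s\dot I_s&=-R_sI_s-V+u_s,\\
L\dot I&=-RI-\mathcal B^\top V,\\
C\dot V&=I_s+\mathcal BI-I_lu_l-w .
\end{aligned}\tag{1}
$$

Here $I_s$, $I$ and $V$ are the generated currents, line currents and voltages, and $u_s,u_l$ are the inputs. The matrices $L_s,R_s,L,R,C,I_l$ are diagonal and positive definite. Let $\mathcal L=\mathcal BR^{-1}\mathcal B^\top$, let $V_d$ be the desired voltages, and define

$$
v=V_d-V,\qquad c=I_l(\mathbf 1-u_l),\qquad J=I_s+c,\qquad d=I_l\mathbf 1+w+\mathcal LV_d .
$$

Thus $J_i$ is what prosumer $i$ contributes by generating and by curtailing, and $d$ is the demand. Every steady state satisfies

$$
J+\mathcal Lv=d,\qquad u_s=R_sI_s+V. \tag{2}
$$

Relative to an equilibrium, the function $S=\frac12(\|\tilde I_s\|_{L_s}^2+\|\tilde I\|_L^2+\|\tilde V\|_C^2)$ obeys

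$$
\dot S=-\|\tilde I\|_R^2-\sigma,\qquad 
\sigma:=\|\tilde I_s\|_{R_s}^2-\tilde I_s^\top\tilde u_s+\tilde V^\top I_l\tilde u_l. \tag{3}
$$

A *controller* is a time-invariant system with input $(I_s,V)$ and output $(u_s,u_l)$. It may be nonlinear and centralized, and it may depend on every parameter except $w$. We call it *passive* if, for each of its equilibria, a nonnegative function $S_c$ of its state satisfies $\dot S_c\le\sigma$ along all its trajectories.

**Remark 1 (The controller class).** The controller of [1] has the form $\tau\dot x_c=-Fx_c+f+G\nu$, $u=G^\top x_c$, with $F+F^\top\ge0$ and $\nu=(-I_s,I_lV)$. Hence $S_c=\frac12\|\tilde x_c\|_\tau^2$ satisfies $\dot S_c\le\tilde\nu^\top\tilde u\le\sigma$, so it is passive for every tuning. So is any controller that is incrementally passive at these ports. The first term of $\sigma$ enlarges the class further, by letting the controller cancel the filter resistances.

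The lower bounds use only the following standard consequence of passivity [8], [9].

**Lemma 1 (Monotone steady states).** *Under a passive controller, any two closed-loop equilibria, possibly for different loads, satisfy*

$$
(J-J')^\top(v-v')\ge0. \tag{4}
$$

*Proof.* The storage function of one equilibrium is constant along the other, so $\sigma\ge0$. By (2), $R_s\tilde I_s-\tilde u_s=\tilde v$. Also $\tilde V^\top I_l\tilde u_l=\tilde v^\top\tilde c$. Hence $\sigma=\tilde J^\top\tilde v$. ∎

## III. Problem Formulation

### A. Welfare and sharing error

The welfare of [1] is

$$
W=-\tfrac12\|I_s\|_{\Pi_c^{-1}}^2-\tfrac12\|c\|_{\Pi_u^{-1}}^2 .
$$

The positive diagonal matrices $\Pi_c$ and $\Pi_u$ describe the prosumers' capacities and their willingness to curtail. Let $\Pi=\Pi_c+\Pi_u$, and call $\rho=\Pi\mathbf 1$ the vector of *weights*. We rescale $W$ so that $\mathbf 1^\top\rho=1$, and set $\kappa=\rho_{\max}/\rho_{\min}$.

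At a steady state let $\lambda=\mathbf 1^\top d=\mathbf 1^\top J$. The Cauchy–Schwarz inequality at each node gives

$$
-2W\ \ge\ \|J\|_{\Pi^{-1}}^2=\lambda^2+\|J-\lambda\rho\|_{\Pi^{-1}}^2, \tag{5}
$$

with equality exactly when $c=\Pi_u\Pi_c^{-1}I_s$. We define the *sharing error* as $E=(-2W-\lambda^2)^{1/2}$. Then $E^2/2$ is the welfare lost relative to the ideal sharing of [1, Lemma 1].

### B. Voltage band

Impose the constraint of [1, Objective 2] in the form $\|v\|_\infty\le\delta$, with $\delta>0$. The least possible error is then

$$
E^*(d)=\min_{\|b\|_\infty\le\delta}\|d-\lambda\rho-\mathcal Lb\|_{\Pi^{-1}}. \tag{6}
$$

We let the controller exceed this error by a factor $A\ge1$, and the band by a finite factor $\omega$.

**Objective 1 (Competitive sharing).** For every $w$, the closed loop has an equilibrium with

$$
E\le A\,E^*(d),\qquad \|v\|_\infty\le\omega\delta .
$$

Let $\omega^*(A)$ be the infimum of the $\omega$ for which some passive controller achieves Objective 1. We always have $\omega^*(A)\ge1$. Indeed, let $d=\mathcal Lb$, where $b$ lies in the band and takes both values $\pm\delta$. Then $E^*=0$, which forces $v-b$ to be a constant vector.

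**Remark 2 (Without passivity, $A=\omega=1$).** A controller can estimate $I$ by a copy $\hat I$ of the second line of (1), and set

$$
\hat w=x-CV,\qquad \dot x=I_s+\mathcal B\hat I-I_lu_l-\hat w .
$$

Then $\hat w\to w$ for any input. The minimizer in (6) is unique up to a constant, and it is continuous in $d$ once centered so that $\max b+\min b=0$. Since (1) is linear and asymptotically stable [1, Proposition 1], applying the optimal steady-state input for $\hat w$ gives convergence to the optimum. The limits below are therefore caused by passivity and not by a lack of measurements.

## IV. Projection-Based Controller

Let $\mathcal K$ be a nonempty compact convex subset of $\rho^\perp=\{k:\rho^\top k=0\}$, with Euclidean projection $P_{\mathcal K}$. Put $D=\Pi_u\Pi_c^{-1}$ and consider

$$
\begin{aligned}
u_l&=\mathbf 1-I_l^{-1}DI_s, & u_s&=R_sI_s+V+(\mathbb I+D)(v-\hat v),\\
\dot\xi&=P_{\mathcal K}(\xi+J)-\xi, & \dot\zeta&=J-\zeta,
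\end{aligned}\tag{7}
$$

where $J=(\mathbb I+D)I_s$ and $\hat v=P_{\mathcal K}(\xi+J)+J-\zeta$. This is an anti-windup proportional-integral law with a washout damper and unit gains.

**Proposition 1 (Passivity and stability).** *The controller (7) is passive. For every $w$, the closed loop has a unique equilibrium, which is globally asymptotically stable. At this equilibrium (5) is an equality, and*

$$
v\in\mathcal K,\qquad J^\top v=\max_{k\in\mathcal K}J^\top k. \tag{8}
$$

*Proof.* Substituting (7) into (3) gives $\sigma=\tilde J^\top(\tilde p+\dot\zeta)$, where $p=P_{\mathcal K}(\xi+J)=\xi+\dot\xi$. The vector $J-\dot\xi=\xi+J-p$ is normal to $\mathcal K$ at $p$. Monotonicity of the normal cone therefore gives $(\tilde J-\dot\xi)^\top\tilde p\ge0$. Using $\tilde p=\tilde\xi+\dot\xi$ and $\tilde J=\tilde\zeta+\dot\zeta$, we obtain

$$
\sigma\ge\dot S_c+\|\dot\xi\|^2+\|\dot\zeta\|^2,\qquad S_c=\tfrac12(\|\tilde\xi\|^2+\|\tilde\zeta\|^2).
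$$

In closed loop, $L_s\dot I_s=(\mathbb I+D)(v-\hat v)$. Equilibria therefore correspond to solutions of (2) and (8), with $\xi=v$ and $\zeta=J$. These are the optimality conditions for minimizing $\frac12v^\top\mathcal Lv-d^\top v$ over $\mathcal K$. This function is strictly convex on $\rho^\perp$, so there is exactly one equilibrium. Equality in (5) holds because $c=DI_s$.

Finally, the closed loop is Lipschitz, and $S+S_c$ is a positive definite quadratic form whose derivative is at most $-\|\tilde I\|_R^2-\|\dot\xi\|^2-\|\dot\zeta\|^2$. Along a trajectory on which this expression vanishes, $I$, $\xi$ and $J=\zeta$ are constant. Then $\dot I_s=0$, so $v=\hat v=\xi$ is constant too. LaSalle's invariance principle concludes the proof. ∎

Our first choice of $\mathcal K$ uses no information about the lines.

**Proposition 2 (A bound for all grids).** *For every grid and every $A>2$, a controller of the form (7) achieves Objective 1 with*

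$$
\omega=2+\frac{4\ln(3/\rho_{\min})}{\ln(A/2)} .
$$

*Proof.* Let $\eta=\frac12\ln(A/2)$ and $\gamma=(1+e^{2\eta})^{1/2}$, and set

$$
\mathcal K_0=\Big\{x:\sum_i\rho_i\cosh x_i\le\gamma\Big\},\qquad 
\mathcal K=\Big\{\tfrac\delta\eta\big(x-(\rho^\top x)\mathbf 1\big):x\in\mathcal K_0\Big\}.
$$

On $\mathcal K_0$ we have $|x_i|\le\ln(2\gamma/\rho_i)\le\eta+\ln(3/\rho_{\min})$, which gives the voltage bound.

Let $x\in\mathcal K_0$ represent the equilibrium value of $v$, and let $y=J-\lambda\rho$. If $y=0$, then $E=0$. Otherwise, by (8), $x$ maximizes $y^\top x$ on $\mathcal K_0$. Hence the constraint is active and $y_i=s\rho_i\sinh x_i$ for some $s>0$. It follows that $E=s\sqrt X$, where, by Jensen's inequality,

$$
X:=\sum_i\rho_i\sinh^2x_i\ge\gamma^2-1=e^{2\eta}.
$$

Let $b$ attain (6), and put $\beta=\eta b/\delta$. The residual in (6) is $y^*=y+\frac\delta\eta\mathcal L(x-\beta)$. As is customary for semilinear elliptic equations, we test against an increasing function, namely $q_i=\sinh(x_i-\beta_i)$. Summing over the lines gives $q^\top\mathcal L(x-\beta)\ge0$, so

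$$
q^\top y\le q^\top y^*\le\|q\|_\Pi\,E^*.
$$

From $|\beta_i|\le\eta$ and $|\sinh x_i\cosh x_i|\le\sinh^2x_i+\frac12$, we get

$$
q_i\sinh x_i\ge e^{-\eta}\sinh^2x_i-\tfrac14e^{\eta},\qquad |q_i|\le e^\eta\cosh x_i .
$$

Therefore $q^\top y\ge\frac34se^{-\eta}X$ and $\|q\|_\Pi\le e^\eta\sqrt{2X}$. Hence $E\le\frac{4\sqrt2}3e^{2\eta}E^*\le AE^*$. ∎

## V. Limits of Passive Control

### A. Matching the optimal welfare

Let $Q=\mathcal L\Pi^{-1}$. The matrices $e^{-tQ}$ are column stochastic, and $e^{-tQ}j\to(\mathbf 1^\top j)\rho$ exponentially fast. They describe a random walk that moves from $x$ to $y$ at rate $g_{xy}/\rho_x$, where $g_{xy}$ is the line conductance. The prosumers' motives enter through these rates. We define the *heat length* of prosumer $i$ as

$$
\ell_i=\int_0^\infty\Big\|\frac{d}{dt}e^{-tQ}\mathbf e_i\Big\|_1dt .
$$

It does not change if $Q$ is multiplied by a positive constant.

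**Proposition 3 (Exact voltage range).** *For every grid, the following statements hold.*

*(a) Let a passive controller achieve Objective 1 with $A=1$, and select one such equilibrium $v(d)$ for each $d$. Then*

$$
\sup_dv_i(d)-\inf_dv_i(d)\ge2\delta\ell_i\quad\text{for every }i .
$$

*(b) A controller of the form (7) achieves $E\le E^*(d)$ and $|v_i|\le\delta\ell_i$ for all $d$ and $i$.*

*In particular, $\omega^*(1)=\max_i\ell_i$.*

*Proof.* Define the seminorm

$$
N(j)=\delta\int_0^\infty\|Qe^{-tQ}j\|_1\,dt .
$$

It satisfies $N(\rho)=0$ and $N(\pm\mathbf e_i)=\delta\ell_i$.

For part (a), let $N_0(j)=\sup_dj^\top v(d)$. This function is sublinear and Lipschitz, since $v(\cdot)$ is bounded. We claim that for each $j$ there is a $k$ in the closure of the range of $v(\cdot)$ such that

$$
k^\top j=N_0(j),\qquad k^\top Qj\ge\delta\|Qj\|_1. \tag{9}
$$

Let $k$ be a limit point of $v_s=v(sj)$ as $s\to\infty$. For any selected equilibrium $(v',J')$, Lemma 1 gives $(sj-\mathcal Lv_s-J')^\top(v_s-v')\ge0$. Dividing by $s$ and passing to the limit yields $j^\top k\ge j^\top v'$. This proves the equality in (9).

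Next, $E\le E^*$ and (5) imply

$$
\|sj-\mathcal Lv_s\|_{\Pi^{-1}}^2\le\|sj-\mathcal Lb\|_{\Pi^{-1}}^2\qquad\text{whenever }\|b\|_\infty\le\delta .
$$

The terms of order $s^2$ cancel, and those of order $s$ give $k^\top Qj\ge b^\top Qj$ in the limit. Maximizing over $b$ completes the proof of (9).

Now let $j(t)=e^{-tQ}j$. Take a time $t>0$ at which the Lipschitz function $N_0(j(\cdot))$ is differentiable, and let $k$ satisfy (9) for $j(t)$. The nonnegative function $N_0(j(\cdot))-k^\top j(\cdot)$ vanishes at $t$. Hence

$$
\frac d{dt}N_0(j(t))=-k^\top Qj(t)\le-\delta\|Qj(t)\|_1 .
$$

Integration gives $N_0(j)\ge N(j)+N_0\big((\mathbf 1^\top j)\rho\big)$. We add this inequality for $j=\mathbf e_i$ and $j=-\mathbf e_i$. Since $N_0(\rho)+N_0(-\rho)\ge0$, part (a) follows.

For part (b), let $\mathcal K$ be the compact convex set with support function $N$. It lies in $\rho^\perp$, and its points satisfy $|k_i|\le\delta\ell_i$. At the equilibrium, (8) gives $v^\top J=N(J)$. Also

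$$
v^\top e^{-tQ}J\le N(e^{-tQ}J)=N(J)-\delta\int_0^t\|Qe^{-sQ}J\|_1\,ds .
$$

Differentiating at $t=0^+$ yields $v^\top QJ\ge\delta\|QJ\|_1$. For $\|b\|_\infty\le\delta$, it follows that

$$
\|d-\mathcal Lb\|_{\Pi^{-1}}^2=\|J+\mathcal L(v-b)\|_{\Pi^{-1}}^2\ge\|J\|_{\Pi^{-1}}^2+2(v-b)^\top QJ\ge\|J\|_{\Pi^{-1}}^2 .
$$

Subtracting $\lambda^2$ gives $E\le E^*$. ∎

### B. Ring grids

**Proposition 4 (Uniform ring).** *On a ring with equal line resistances and equal weights,*

$$
\omega^*(1)=\Big(\sqrt{\tfrac8{\pi e}}+o(1)\Big)\ln n\qquad(n\to\infty).
$$

*Proof.* We may take $Q$ to be the unweighted Laplacian of the ring. Let $p(t)=e^{-tQ}\mathbf e_0$ and $a(\theta)=2-2\cos\theta$. Then $\dot p(t)$ is the $n$-periodization of

$$
f_t(x)=-\frac1{2\pi}\int_{-\pi}^\pi a(\theta)e^{-ta(\theta)}e^{\mathrm ix\theta}\,d\theta,\qquad x\in\mathbb Z .
$$

We have $4\theta^2/\pi^2\le a\le\theta^2$, $|a'|\le2|\theta|$ and $|a''|\le2$. For $t\ge1$, the $L^1$ norms of $ae^{-ta}$ and of its second derivative are therefore $O(t^{-3/2})$ and $O(t^{-1/2})$. Two integrations by parts give

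$$
|f_t(x)|=O\big(\min\{t^{-3/2},\,t^{-1/2}x^{-2}\}\big). \tag{10}
$$

The substitution $\theta=s/\sqrt t$ shows that $t^{3/2}f_t(\lfloor y\sqrt t\rfloor)\to G''(y)$, where $G(y)=(4\pi)^{-1/2}e^{-y^2/4}$. By (10) and dominated convergence,

$$
t\|f_t\|_1\to\int|G''|=4\max|G'|=\sqrt{2/(\pi e)} .
$$

Hence $\int_1^{n^2}\|f_t\|_1\,dt$ has the claimed asymptotics.

It remains to check that the other contributions are $O(1)$. Periodization changes the norm by at most $2\sum_{|x|\ge n/2}|f_t(x)|=O(t^{-1/2}/n)$, whose integral over $[1,n^2]$ is $O(1)$. The interval $[0,1]$ contributes at most $4$. Finally, $\|\dot p(t)\|_1\le\sum_{k=1}^{n-1}a_ke^{-ta_k}$ with $a_k=a(2\pi k/n)$, so $[n^2,\infty)$ contributes at most $2\sum_{k\ge1}e^{-16k^2}$. ∎

**Remark 3 (Ten prosumers).** Summing the variations of the coordinates of $p$ gives $\ell_0\ge2\sum_{x\ne0}\sup_tp_x(t)$. Moreover $p_x(t)\ge e^{-2t}\mathrm I_x(2t)$, where $\mathrm I_x$ is the modified Bessel function. The suprema thus exceed $0.218$ at distance one (take $t=3/4$) and $0.117$ at distance two (take $t=2$). For $n=10$, the other five are at least $0.1$. Hence $\omega^*(1)>2.3$. On a uniform version of the ring in [1], matching the optimum for $\pm0.7$ V under all loads requires more than $\pm1.6$ V.

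### C. Radial grids and approximate sharing

The proof of Proposition 3 uses very large demands and gives nothing for $A>1$. We now show that the logarithm persists for approximate sharing and small load variations.

Let $\mathcal T_h$ be the complete binary tree of depth $h\ge1$, so that $n=2^{h+1}-1$. The lines ending in a leaf have resistance $2R_0$, and all other lines have resistance $R_0$.

We use two classical results. Minty's theorem [10] states that a monotone set of pairs $(q,z)\in\mathbb R^m\times\mathbb R^m$ is maximal if and only if the sums $q+z$ cover $\mathbb R^m$. Kirszbraun's theorem [11] states that a nonexpansive map from a subset of $\mathbb R^m$ to $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^m$.

**Proposition 5 (Lower bound on radial grids).** *Let a passive controller achieve Objective 1 on $\mathcal T_h$, with arbitrary weights. Then*

$$
\omega\ge\frac1{100}\Big\lfloor\frac hr\Big\rfloor,\qquad r=26+\lceil\log_2(\kappa A^2)\rceil .
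$$

*This holds even if the objective is required only for demands with one fixed total $\lambda$ and $\|d-\lambda\rho\|_\infty\le\delta/(50R_0)$.*

The proof adds imbalances on smaller and smaller subtrees. The optimum absorbs the newest imbalance through the voltages, so the controller must do the same. Monotonicity then lets us hold the earlier voltage deviations in place by adjusting the earlier imbalances, and the deviations accumulate at one leaf. The adjustment is a variable-metric version of the proximal point iteration [12].

*Proof.* Choose units with $\delta=R_0=1$, and assume $M=\lfloor h/r\rfloor\ge1$.

*Step 1: load patterns.* Fix a leaf. Let $T_k$ be the subtree with $2^k$ leaves that contains it, and let $\mu_k$ be the uniform probability vector on these leaves. For $k<h$, define $\varphi_k$ as follows:

- It equals $1$ on the leaves of $T_k$.
- It equals $1-2^{-i-1}$ on the non-leaf nodes $i$ levels below the root of $T_k$.
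- It takes the opposite values on the sibling subtree of $T_k$, and vanishes elsewhere.

Kirchhoff's law gives $\mathcal L\varphi_k=\mu_k-\mu_{k+1}$. Consequently $\varphi_k^\top\mathcal L\varphi_k=1$, and $\varphi_l^\top\mathcal L\varphi_k=0$ for $l>k$.

Put $k_j=(M-j)r$, and let $\psi_j=\sum_{k_j\le k<k_{j-1}}\varphi_k$ for $j=1,\dots,M$. These vectors are $\mathcal L$-orthogonal, with $\psi_j^\top\mathcal L\psi_j=r$ and $\mathcal L\psi_j=\mu_{k_j}-\mu_{k_{j-1}}$. Since $\psi_j$ is supported in $T_{k_{j-1}}$,

$$
\|\psi_j\|_\infty\le r,\qquad\|\psi_j\|\le r\,2^{(k_{j-1}+1)/2},\qquad\|\mathcal L\psi_j\|\le2^{-k_j/2}. \tag{11}
$$

For $a$ in the box $\mathcal A=\{a\in\mathbb R^M:|a_j|\le2^{M-j}/3\}$, consider the demand

$$
d(a)=\lambda\rho+\frac1r\sum_ja_j\mathcal L\psi_j .
$$

Since $\|\mathcal L\psi_j\|_\infty\le2^{-k_j}$ and $r\ge26$, we have $\|d(a)-\lambda\rho\|_\infty\le1/50$. Select an equilibrium satisfying the objective, and define

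$$
z_j(a)=\psi_j^\top(J-\lambda\rho),\qquad q_j(a)=\psi_j^\top\mathcal Lv .
$$

By (2), $z(a)+q(a)=a$. The sum of the $q_j$ telescopes:

$$
\sum_jq_j(a)=(\mu_0-\mu_{Mr})^\top v\le2\omega\qquad(a\in\mathcal A). \tag{12}
$$

*Step 2: consequence of passivity.* Let $\Delta$ denote differences between two points of $\mathcal A$. By (2), Lemma 1 and Bessel's inequality,

$$
\Delta a^\top\Delta q=r\,(\Delta J^\top\Delta v+\Delta v^\top\mathcal L\Delta v)\ge\|\Delta q\|^2 .
$$

Equivalently, $a\mapsto2q(a)-a$ is nonexpansive. By Kirszbraun's theorem we extend $q$ to $\mathbb R^M$ preserving this inequality, and we keep $z=a-q$.

Identify $\mathbb R^m$ with the vectors supported on the first $m$ coordinates. Any two points of $\mathbb R^m$ then satisfy

$$
\sum_{j\le m}\Delta z_j\,\Delta q_j\ge0. \tag{13}
$$

Thus the first $m$ coordinates of the pairs $(q(a),z(a))$, $a\in\mathbb R^m$, form a monotone set. It is maximal by Minty's theorem. For a positive diagonal $\Gamma$, the change of variables $(q,z)\mapsto(\Gamma^{1/2}q,\Gamma^{-1/2}z)$ preserves maximal monotonicity. Applying Minty's theorem again,

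$$
a\mapsto\big(q_j(a)+z_j(a)/\Gamma_{jj}\big)_{j\le m}\quad\text{maps }\mathbb R^m\text{ onto }\mathbb R^m. \tag{14}
$$

*Step 3: consequence of near-optimality.* Let $a\in\mathcal A\cap\mathbb R^m$ satisfy $|a_{m-1}|+|a_m|\le1$, where terms with index $0$ are omitted. Then $b=(a_{m-1}\psi_{m-1}+a_m\psi_m)/r$ is admissible in (6). By (5) and (11),

$$
\|J-\lambda\rho\|\le\frac{A\sqrt\kappa}r\sum_{j\le m-2}2^{-k_j/2}|a_j| .
$$

For $m\le l\le M$, the Cauchy–Schwarz inequality now gives

$$
|z_l(a)|\le A\sqrt{2\kappa}\sum_{j\le m-2}2^{-(m-1-j)r/2}|a_j|\le\varepsilon\sum_{j\le m-2}4^{j-m}|a_j|,\qquad\varepsilon:=\tfrac1{288}. \tag{15}
$$

The last step uses $2^{-(m-1-j)r/2}\le16\cdot2^{-r/2}\,4^{j-m}$ and $2^{r/2}\ge2^{13}A\sqrt\kappa$.

*Step 4: choice of the demands.* Let $\eta=1/24$ and $a^0=0$, and write $z^m=z(a^m)$ and $q^m=q(a^m)$. Since $E^*(\lambda\rho)=0$, we have $z^0=q^0=0$. For $m=1,\dots,M$, (14) provides $a^m\in\mathbb R^m$ and $u^m\in\mathbb R^m$ such that

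$$
q_j^m=q_j^{m-1}+\eta(\mathbf e_m)_j-u_j^m,\qquad z_j^m=4^{m-j}u_j^m\qquad(j\le m). \tag{16}
$$

Let $s_m=\big(\sum_{j\le m}4^{m-j}(u_j^m)^2\big)^{1/2}$, so that $|u_j^m|\le2^{j-m}s_m$. We prove by induction that

$$
s_m\le\eta/4,\qquad\text{and}\qquad|z_{m+1}^m|\le4\varepsilon\eta\ \text{ if }m<M. \tag{17}
$$

This is clear for $m=0$. Assume it for all indices below $m$. Applying (13) to $a^m$ and $a^{m-1}$ gives

$$
s_m^2\le\sum_{j\le m}z_j^{m-1}u_j^m+\eta\,(z_m^m-z_m^{m-1}).
$$

By the Cauchy–Schwarz inequality, the terms with $j<m$ sum to at most $s_{m-1}s_m/2$. Therefore

$$
s_m^2\le\big(\tfrac18+4\varepsilon\big)\eta s_m+\eta|z_m^m|+4\varepsilon\eta^2. \tag{18}
$$

We use (18) twice. First, $|z_m^m|=|u_m^m|\le s_m$ yields the rough bound $s_m\le2\eta$. Hence $|z_j^m|\le2^{m-j+1}\eta$ for $j\le m$. Since $a_j^{j-1}=0$, iterating (16) gives

$$
q_j^m=-z_j^{j-1}+\eta-\sum_{l=j}^mu_j^l,
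$$

and so $|q_j^m|\le6\eta$. It follows that $|a_j^m|\le8\eta\,2^{m-j}=2^{m-j}/3$. In particular, $a^m\in\mathcal A$ and $|a_{m-1}^m|+|a_m^m|\le1$.

Thus (15) applies, and gives $|z_l^m|\le4\varepsilon\eta$ for all $l\ge m$. Inserting this in (18),

$$
s_m^2\le\big(\tfrac18+4\varepsilon\big)\eta s_m+8\varepsilon\eta^2 .
$$

For $\varepsilon=1/288$, the positive root of the corresponding equation is $\eta/4$. This proves (17).

*Step 5: accumulation.* By (16) and (17),

$$
\sum_{j\le m}q_j^m-\sum_{j\le m-1}q_j^{m-1}=\eta-z_m^{m-1}-\sum_{j\le m}u_j^m\ \ge\ \eta-4\varepsilon\eta-2s_m\ \ge\ \frac1{50}.
$$

Summing over $m$ and applying (12) to $a^M\in\mathcal A$ gives $2\omega\ge M/50$. ∎

**Remark 4 (Curtailment limits).** At the comparison points of Step 3, each curtailment differs from its ideal value $(\lambda\Pi_u\mathbf 1)_i$ by at most $\delta/(50R_0)$. Suppose the ideal values lie at least this far inside the load limits of [1, Objective 3]. Then Proposition 5 remains true with these limits imposed on both the controller and the optimum.

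The complete trade-off on these grids now follows.

**Proposition 6 (Tight trade-off).** *On $\mathcal T_h$, for all $A\ge1$,*

$$
\omega^*(A)=\Theta\Big(1+\frac{\ln n}{\ln2A}\Big),
$$

*with constants depending only on $\kappa$. For $A\ge4$, the upper bound holds on every grid. Moreover, any passive controller achieving Objective 1 on $\mathcal T_h$ satisfies*

$$
A\ge2^{-14}\kappa^{-1/2}\,n^{1/(202\omega)} .
$$

*Proof.* The lower bound follows from Proposition 5 and $\omega\ge1$. For $A\ge4$, the upper bound is Proposition 2 with $\rho_{\min}\ge1/(\kappa n)$.

For $A<4$, we use $\omega^*(A)\le\max_i\ell_i$ and Lemma 2 of the Appendix. With $R_0=1$, the largest eigenvalue of $Q$ is at most $6\kappa n$. Every path in $\mathcal T_h$ has resistance at most $2h+2$, so $(\max f-\min f)^2\le(2h+2)f^\top\mathcal Lf$ for all $f$. The smallest positive eigenvalue is therefore at least $1/(2h+2)$, and Lemma 2 gives $\ell_i=O(\ln n)$.

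Finally, Proposition 5 implies $r>h/(101\omega)$. The last claim follows from $r\le27+\log_2(\kappa A^2)$ and $2^h\ge n/2$. ∎

## VI. Conclusions and Future Research

The passive interconnection of [1] cannot, in general, be improved to make optimal use of a hard voltage band under unknown loads. Matching the optimal welfare costs exactly the heat length of the grid. On the radial grids above, any fixed widening of the band leaves a polynomial loss in sharing error. Neither communication nor nonlinearity removes this loss, while a model-based observer that gives up passivity does.

The constants in Proposition 5 are not optimized, and that result is informative only asymptotically. Proposition 3 is exact at every size. It remains open whether controllers using only neighbor communication can attain the range in Proposition 3. It would also be useful to know how the bounds change when the controller may draw on the dissipation in the lines.

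## Appendix: An Upper Bound on the Heat Length

Bounding the movement of a reversible chain by its entropy increments on a logarithmic time scale is an idea found in [12]. We apply it to the time derivative. As we recall it, a similar Cauchy–Schwarz step is used for electrical flows in [13].

**Lemma 2 (Entropy bound).** *Let $\vartheta_2$ and $\vartheta_n$ be the smallest positive and the largest eigenvalue of $Q$, and let $H_i=\ln(1/\rho_i)$. Then*

$$
\ell_i\le3+\Big(2\ln2\cdot H_i\,\ln\frac{(1+H_i)\vartheta_n}{\vartheta_2}\Big)^{1/2}.
$$

*Proof.* Let $p(t)=e^{-tQ}\mathbf e_i$, $f=\Pi^{-1}p$ and $H(t)=\sum_xp_x\ln f_x$. The function $H$ decreases from $H_i$ to $0$.

Fix $T>0$, and let $z(t)=e^{-(T-t)Q^\top}\operatorname{sign}\dot p(T)$ for $0<t\le T$. Then $\|z\|_\infty\le1$ and $\|\dot p(T)\|_1=-z(t)^\top\mathcal Lf(t)$. Put $Z=\sum_xp_xz_x^2\in[0,1]$. Differentiation gives the following sums over the lines:

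$$
-\dot H=\sum g_{xy}(f_x-f_y)\ln\frac{f_x}{f_y},\qquad\dot Z=\sum g_{xy}(f_x+f_y)(z_x-z_y)^2 .
$$

The logarithmic mean is at most the arithmetic mean, so the Cauchy–Schwarz inequality yields $\|\dot p(T)\|_1\le(-\dot H\dot Z/2)^{1/2}$ at each $t$. Integrating over $[T/2,T]$ gives

$$
T^2\|\dot p(T)\|_1^2\le2\big(H(T/2)-H(T)\big).
$$

The right side integrates to $2H_i\ln2$ against $dT/T$ on $(0,\infty)$. Let $t_0=1/\vartheta_n$ and $t_1=(1+H_i)/\vartheta_2$. By the Cauchy–Schwarz inequality, $[t_0,t_1]$ contributes at most the square root in the statement.

Since $\|\dot p\|_1\le2\max_xQ_{xx}\le2\vartheta_n$, the interval $[0,t_0]$ contributes at most $2$. For $t\ge t_1$ we have $\|\dot p\|_1\le\|\dot p\|_{\Pi^{-1}}\le\rho_i^{-1/2}\vartheta_2e^{-\vartheta_2t}$, which contributes at most $1$. ∎
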